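\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Attn}{\operatorname{Attn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Compression Barriers for Attention by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Haris and Onak showed that a streaming algorithm that approximates attention on $n$ tokens of dimension $d\ge 2$ needs $\Omega(d\cdot\min\{n,e^d\})$ bits of memory. Their proof combines Johnson--Lindenstrauss projections with the communication complexity of \textsc{Index}. We give a short, self-contained proof that needs neither. We write a binary matrix into the cache under arbitrary distinct unit keys, read it back row by row, and apply the pigeonhole principle. This treats all dimensions $d\geq 2$ at once and gives the stronger bound $d\lfloor n/2\rfloor$. With Jensen's inequality in place of the pigeonhole principle, we get $\Omega(nd)$ even when only the last output has to be accurate. Finally, we show that integer inputs of $O(\log n)$ bits per entry are already hard, and that the original bound holds for keys of norm at most $1$ and queries of norm $O(\log n)$.
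\end{abstract}

\section{Introduction}
To generate a token, a Transformer compares a query vector with the keys of all tokens so far and returns a weighted average of their values. Keeping these keys and values, the \textit{key-value (KV) cache}, takes $2nd$ numbers for $n$ tokens of dimension $d$. \citet{HO25} showed that much of this cost is unavoidable. Their main theorem says that, for $d\ge2$ and any constant relative error $\eta\in(0,1)$, approximating attention at all timesteps with probability $9/10$ takes $\Omega(d\cdot\min\{n,e^d\})$ bits of memory.

Their proof rests on two tools. The first is a family of nearly orthogonal keys, obtained from the Johnson--Lindenstrauss (JL) lemma by polarization and a union bound. The second is the randomized one-way lower bound for \textsc{Index}, obtained from Fano's inequality and the chain rule for mutual information. Since $n$ nearly orthogonal keys require $d=\Omega(\log n)$, low dimensions form a separate case. We ask:
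\begin{center}
\textit{Does the barrier to KV cache compression depend on either of these tools?}
\end{center}
It does not. The only geometric fact needed is that distinct unit vectors have inner product less than $1$, and the rest is counting.

\subsection{Related Work}
\paragraph{Space Bounds for Attention}
The cache can be compressed when the embeddings have bounded norm, by clustering \citep{ZHMK24} or by discrepancy methods \citep{KSHZK25,LAK26}. Lower bounds in that setting are due to \citet{KSHZK25}, \citet{LAK26} and \citet{CFIKKP26}, all by reduction from \textsc{Index} or a variant of it. They track the dependence on the norm and on the error, which we do not attempt. The closest to our work is \citet{LAK26}. They remark informally that a long query in the direction of a key retrieves the corresponding value, so that unrestricted queries rule out compression. Our proof follows that intuition. Their formal lower bound uses spherical codes, random signs, Chebyshev's inequality and \textsc{Index}.

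\paragraph{Lookup by Attention}
Storing a binary matrix in the values and querying with a scaled key is the construction of \citet{HO25}, who credit the scaling to \citet{KWH23}. That two dimensions suffice for lookup is well known in work on the expressive power of Transformers. Keys on a circle are used by \citet[Lemma D.1]{SHT24} and \citet{KOU26}. Keys on a parabola are used by \citet[Lemma B.1]{SACRS24}, following \citet{BKLP24}.

\paragraph{Memory Bounds for Recurrent Models}
\citet{BHBK24} and \citet{KOU26} use lookup to separate Transformers from recurrent models, through communication complexity and VC dimension respectively. \citet{JBKM24} count states to show that a model with small memory cannot copy a long string, and our pigeonhole step is the same kind of argument. Our use of Jensen's inequality is the standard way to bound an expected maximum, as in the finite class lemma of \citet{Mas00}. It amounts to a direct proof of the \textsc{Index} bound \citep{KNR99} over the alphabet $\{0,1\}^d$.

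\subsection{Our Contributions and Results}
The ingredients we use are all familiar. Our contribution is to show that they give a complete proof of the compression barrier, in a stronger form, without any auxiliary theorem. Let $Z_t$ denote the attention vector at timestep $t$ (see Section~\ref{sec:prelims}).

\begin{theorem}
\label{thm:all}
Let $n,d\ge2$ and $\eta\in(0,1)$. Suppose that on every stream of $n$ tokens, with probability at least $9/10$, an algorithm outputs a $(1\pm\eta)$-approximation of $Z_t$ at every timestep $t\le n$. Then it uses at least $d\lfloor n/2\rfloor$ bits of memory.
\end{theorem}

Since $d\lfloor n/2\rfloor\ge \frac13 d\cdot\min\{n,e^d\}$, this contains Theorem~1 of \citet{HO25}.\footnote{We use the numbering of the arXiv version. Its Theorem~1 names $Z_n$ as the target at timestep $i$, which we read as $Z_i$. Our Theorem~\ref{thm:last} involves only $i=n$, so it covers both readings. It also covers the reading in which the probability $9/10$ applies to each timestep separately.} In the body of their paper (Theorem~8 and Corollary~9), they require accuracy only at the last timestep. A few more lines handle this weaker hypothesis.

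\begin{theorem}
\label{thm:last}
Let $n,d\ge2$ and $\eta\in(0,1)$. Suppose that on every stream of $n$ tokens, with probability at least $9/10$, the last output of an algorithm is a $(1\pm\eta)$-approximation of $Z_n$. Then it uses at least $(0.9d-1)(n-1)\ge nd/5$ bits of memory.
\end{theorem}

The simplicity does not come from hiding information in long numbers. Our values lie in $\{0,1\}^d$, and for constant $\eta$ the keys and queries can be taken to have $O(\log n)$-bit integer entries (Remark~\ref{rem:integers}). If we also insist on keys of norm $O(1)$ and queries of norm $O(\log n)$, as in the hard instance of \citet{HO25}, the same proof still gives $\Omega(d\cdot\min\{n,e^d\})$ (Corollary~\ref{cor:short}).

\section{Preliminaries}
\label{sec:prelims}
\subsection{Attention and Its Approximation}
A \textbf{token} is a triple $(q,k,v)\in(\mathbb{R}^d)^3$ consisting of a query, a key and a value. For a stream $(q_t,k_t,v_t)_{t=1}^n$, the \textbf{attention vector} at timestep $t$ is
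\begin{align}
Z_t=\Attn(q_t,K_t,V_t):=\sum_{\ell\le t}w_\ell v_\ell,
\qquad\text{where }
w_\ell:=\frac{e^{q_t^Tk_\ell}}{\sum_{h\le t}e^{q_t^Tk_h}}.
\end{align}
We call $q_t^Tk_\ell$ the \textbf{score} of token $\ell$ and $w_\ell$ its \textbf{weight}. A vector $\mathcal{O}$ is a \textbf{$(1\pm\eta)$-approximation} of $Z$ if $|\mathcal{O}_j-Z_j|\le\eta |Z_j|$ for all $j\in[d]$. All our streams have nonnegative values, so an algorithm need only be accurate on those.

\subsection{The Streaming Model}
An algorithm with $S$ bits of memory carries a \textbf{state} in $\{0,1\}^S$ from one timestep to the next. Its output and new state at timestep $t$ are arbitrary functions of $t$, the old state, the current token, and a random string $\rho$ that is independent of the input. We do not charge for computation or for storing $\rho$. Earlier tokens and outputs are available only through the state.

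\section{Linear Space is Necessary in Every Dimension $d\ge 2$}
\label{sec:main}
Let $1\le m<n$ and fix any distinct unit vectors $u_1,\dots,u_m\in\mathbb{R}^d$, which exist because $d\ge2$. As they are distinct, there is a $g\in(0,1]$ with $u_i^Tu_\ell\le1-g$ for all $i\ne\ell$. Set
\begin{align}
\label{eq:params}
\gamma:=\frac{1-\eta}{4}\qquad\text{and}\qquad C:=\frac{\ln(n/\gamma)}{g}.
\end{align}
For a matrix $x\in\{0,1\}^{m\times d}$ with rows $x_1,\dots,x_m$, define the \textbf{write} and \textbf{read} tokens
\begin{align}
W_i:=(0,\,u_i,\,x_i)\qquad\text{and}\qquad R_i:=(Cu_i,\,0,\,0).
\end{align}
The read tokens do not depend on $x$. To \textbf{round} a vector, replace each entry by $1$ if it exceeds $2\gamma$ and by $0$ otherwise.

\begin{lemma}
\label{lem:read}
Consider a stream of $n$ tokens that consists of $W_1,\dots,W_m$ followed by tokens with zero keys and values. If $Z$ is the attention vector at a token $R_i$, then every $(1\pm\eta)$-approximation $\mathcal{O}$ of $Z$ rounds to $x_i$.
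\end{lemma}
\begin{proof}
The token $W_i$ has score $C$ and every other token has score at most $C(1-g)$. Hence the other tokens have total weight at most $ne^{-Cg}=\gamma$, and so $|Z_j-x_{ij}|\le\gamma$ for all $j$. If $x_{ij}=0$, then $\mathcal{O}_j\le(1+\eta)\gamma<2\gamma$. If $x_{ij}=1$, then $\mathcal{O}_j\ge(1-\eta)(1-\gamma)=4\gamma(1-\gamma)>2\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $m=\lfloor n/2\rfloor$ and run the algorithm on
\[
W_1,\dots,W_m,\;R_1,\dots,R_m,
\]
followed by an all-zero token if $n$ is odd. By averaging, we can fix $\rho$ so that all outputs are accurate for at least $9/10$ of the $2^{md}$ matrices $x$. Call these matrices good. The tokens after $W_m$ are the same for every $x$, so the state after $W_m$ determines all later outputs. For a good $x$, these outputs round to $x_1,\dots,x_m$ by Lemma~\ref{lem:read}. Distinct good matrices therefore lead to distinct states. Thus $2^S\ge\frac9{10}\cdot2^{md}>2^{md-1}$, which gives $S\ge md$.
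\end{proof}

\subsection{Lower bound when only the last output is accurate}
Now we can trust only one read per stream. We therefore try all $m$ reads from the same state and count how many succeed.

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Let $m=n-1$ and choose $x$ uniformly at random, independently of $\rho$. For each state $s\in\{0,1\}^S$, let $Y_i(s)$ be the rounded output of the algorithm when it receives $R_i$ at timestep $n$ in state $s$. Let $A_s$ be the number of $i\in[m]$ with $Y_i(s)=x_i$.

For fixed $s$ and $\rho$ the vectors $Y_i(s)$ are fixed, so each row of $x$ is matched independently with probability $2^{-d}$. Hence, for every fixed $s$,
\begin{align}
\E\big[2^{dA_s}\big]=\big(2^{-d}\cdot2^d+1-2^{-d}\big)^m\le2^m.
\end{align}
Let $M$ be the state actually reached after $W_1,\dots,W_m$. Applying Lemma~\ref{lem:read} to the stream $W_1,\dots,W_m,R_i$ gives $\Pr[Y_i(M)=x_i]\ge0.9$ for each $i$, so $\E[A_M]\ge0.9m$. By Jensen's inequality,
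\begin{align}
2^{0.9dm}\;\le\;\E\big[2^{dA_M}\big]\;\le\;\sum_{s\in\{0,1\}^S}\E\big[2^{dA_s}\big]\;\le\;2^{S+m}.
\end{align}
Thus $S\ge(0.9d-1)m$. This is at least $nd/5$, because $0.9d-1\ge0.4d$ and $m\ge n/2$.
\end{proof}

Both theorems are now proved. The rest of this section shows that they persist under restrictions on the input.

\subsection{Small entries and short queries}

\begin{remark}[Integer inputs]
\label{rem:integers}
Lemma~\ref{lem:read} uses the keys and queries only to ensure that, at $R_i$, the score of $W_i$ exceeds every other score by at least $\ln(n/\gamma)$. The parabola lookup \citep{BKLP24,SACRS24} achieves this with integers. Let $B=\lceil\ln(n/\gamma)\rceil$. Give $W_\ell$ the key $(\ell,\ell^2,0,\dots,0)$ and give $R_i$ the query $B\cdot(2i,-1,0,\dots,0)$. The score of $W_\ell$ is then $Bi^2-B(i-\ell)^2$, and a zero key corresponds to $\ell=0$, so $W_i$ leads by at least $B$. For constant $\eta$, both theorems therefore hold for streams whose entries are $O(\log n)$-bit integers.
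\end{remark}

\begin{remark}[Additive error]
Both theorems also hold for a coordinatewise additive error $\varepsilon<1/2$. Take $\gamma=(1-2\varepsilon)/4$ and round at $1/2$. Then $|\mathcal{O}_j-x_{ij}|\le\varepsilon+\gamma<1/2$ in Lemma~\ref{lem:read}, and nothing else changes.
\end{remark}

In a fixed dimension, many unit keys must lie close together, so the queries above are long. To keep them short we use fewer keys, and the term $e^d$ reappears.

\begin{corollary}
\label{cor:short}
Suppose the guarantee in Theorem~\ref{thm:last} holds only for streams with $\|k_t\|_2\le1$, $\|q_t\|_2\le128\ln\frac{4n}{1-\eta}$ and $v_t\in\{0,1\}^d$ for all $t$. Then the algorithm still uses at least $\frac15 d\cdot\min\{n,e^d\}$ bits of memory.
\end{corollary}
\begin{proof}
Let $P$ be a maximal subset of the unit ball of $\mathbb{R}^{d-1}$ with pairwise distances at least $1/8$. The balls of radius $1/8$ centered at the points of $P$ cover the unit ball, so comparing volumes gives $|P|\ge8^{d-1}\ge e^d$. Lift each $p\in P$ to the unit vector $\big(p,\sqrt{1-\|p\|_2^2}\big)\in\mathbb{R}^d$. Lifting does not decrease distances, so distinct lifted vectors satisfy $u^Tu'=1-\frac12\|u-u'\|_2^2\le1-\frac1{128}$.

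Take $m=\min\{n-1,|P|\}$ of them as $u_1,\dots,u_m$, and use $g=1/128$ in Equation~\ref{eq:params}. Insert $n-1-m$ all-zero tokens after $W_m$. The proof of Theorem~\ref{thm:last}, with $M$ the state after $n-1$ tokens, gives $S\ge(0.9d-1)m\ge0.4d\cdot\min\{n/2,e^d\}$.
\end{proof}

\begin{remark}[The low-dimensional regime]
By Theorem~\ref{thm:last}, the bound $\Omega(de^d)$ for $d=o(\log n)$ is not tight when the inputs are unrestricted. This is consistent with the $\widetilde{O}(de^d)$ upper bound that \citet[Theorem~15]{HO25} derive for the \textsc{SubGen} algorithm of \citet{ZHMK24}. That bound assumes keys of norm at most $1$ and queries of norm $O(\log\log n)$, and it measures the error differently.
\end{remark}

\section{Conclusion}
Attention can play back its binary values on request in every dimension $d\ge2$, so an algorithm that approximates it must remember them. This gives an $\Omega(nd)$ memory bound with no appeal to random projections or information theory. The argument does require that one token can receive almost all of the weight. For keys of norm at most $1$ and queries of norm $o(\log n)$, no token among $n$ can do so. The finer methods of \citet{LAK26} and \citet{CFIKKP26} address that range.

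\end{document}
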